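\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\sq}{\mathrm{sq}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{A complexity trichotomy for zero sum constrained stochastic games with a fixed transition law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two player zero sum stochastic games in which one or both players have realization based constraints. The criterion is discounted, with an initial distribution of full support, or average, with irreducible chains. The immediate costs in a player's constraints depend only on the state and his own action, and a strong Slater condition holds. We classify all transition laws for these games. To each law we attach an integer $r$, the number of parameters through which the opponents of the constrained players influence the state frequencies. Fix the law, and let the actions, costs, constraints and accuracy $\eps$, written in binary, be the input. If $r=0$, a known linear program gives an equilibrium. If $r=1$, a stationary $\eps$-equilibrium can be computed in polynomial time. If $r\ge2$, computing one is PPAD-complete, and this happens already with two states. For every law with $r\ge1$, some game has only irrational stationary equilibria, so the known linear and quadratic programming characterizations extend to no other law. When the law is part of the input, computing an exact stationary equilibrium is FIXP-complete. It is also FIXP-hard, even in the zero sum case, for both classes of games with coupled constraints studied by Singh and Hemachandra.
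\end{abstract}

\section{Introduction}
The stochastic games that linear programming can solve are usually recognized by their transition law. The basic example is the zero sum single controller game, in which rational data lead to a rational solution \cite{PR}. Other laws give irrational values, but this alone does not make them intractable: zero sum games with any fixed number of states can be solved in polynomial time \cite{HKLMT}.

In a constrained stochastic game a player must also keep some expected costs below given bounds. Such constraints are called realization based. Altman and Shwartz \cite{AS} proved that stationary Nash equilibria exist under a strong Slater condition, together with ergodicity in the average case. Hordijk and Kallenberg \cite{HK} gave linear programs for zero sum games in which the single controller is the only constrained player. Altman, Sarkar and Solan \cite{ASS} added subscription based constraints for the other player. These are linear conditions on his stationary strategy that ignore how often each state is visited. Games with independent state processes were treated in \cite{AAMM,AAB}. Singh and Hemachandra \cite{SH} characterized the stationary equilibria of the nonzero sum versions of both classes as global minima of mathematical programs. With two players and decoupled constraints their programs are quadratic and can be solved in finitely many steps. Otherwise they have non-convex constraints. They point out that only a few special classes of constrained games are known to reduce to linear programs. This raises the question of which transition laws make constrained games tractable.

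Hardness results are known for related problems. Recall that computing an equilibrium of a bimatrix game is complete for the class PPAD, and computing an exact equilibrium of a three player game is complete for FIXP \cite{EY}. For unconstrained stochastic games, PPAD-hardness is known in the nonzero sum case \cite{DGZ,HN,FKPP}. For static min-max problems it is known when the constraints involve the variables of both players \cite{DSZ,BCCF}; there the coupling is part of the input. In our classification the game is zero sum, a constraint mentions only its owner's actions, and all coupling between the feasible sets passes through one fixed transition law.

We define an integer $r$ that measures this coupling. We assume that every state has positive frequency and that a strong Slater condition holds, see (A1) and (A2) below. Our results are the following.
\begin{enumerate}
\item The laws with $r=0$ are those already covered by \cite{HK,ASS,SH}. For every other law, some zero sum game with rational data has no rational stationary equilibrium. Hence no linear or quadratic program of the kind given in these papers exists for that law.
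\item If $r=1$, a stationary $\eps$-equilibrium can still be computed in time polynomial in the size of the game and $\log(1/\eps)$.
\item For every fixed law with $r\ge2$, the same problem is PPAD-complete. Examples are switching control laws with two states and single controller laws with three states, when both players are constrained.
\item If the law is part of the input, computing an exact stationary equilibrium is FIXP-complete. The problem is FIXP-hard for both classes of \cite{SH} with coupled constraints, even for zero sum games.
\end{enumerate}

The algorithm rests on a simple observation. The strategies of player 1 that have a given effect on the state frequencies form a polytope, and on this polytope the game is a single controller game with subscription based constraints. What remains is a fixed point problem in dimension $r$. For hardness we show that the constraints let a player read the parameters of his opponent and respond with a prescribed function of them. The resulting pattern resembles the one for the rank of a bimatrix game, and we borrow two ideas from that theory: bisection over a parametrized linear program \cite{AGMSS}, and the simulation of a circuit by a linear program \cite{Mehta}.

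Section \ref{sec:model} contains the model and the statement of the classification. Section \ref{sec:easy} gives the algorithms and Section \ref{sec:hard} the negative results for a fixed law. Section \ref{sec:fixp} treats exact equilibria. Membership in PPAD and FIXP is proved in Appendix A.

\section{Constrained stochastic games over a transition law}\label{sec:model}
A \emph{transition law} $\mathcal P$ consists of the following objects.
\begin{enumerate}
\item[(i)] A finite state space $S$ and an initial distribution $\gamma$, written as a row vector.
\item[(ii)] A finite set $M^i(s)$ of \emph{moves} for each player $i=1,2$ and state $s$.
\item[(iii)] Transition probabilities $p(s'|s,m^1,m^2)$.
\item[(iv)] A number $\beta\in(0,1]$. If $\beta<1$ it is the discount factor, and $\beta=1$ stands for the average criterion.
\end{enumerate}
A \emph{game over} $\mathcal P$ adds the following.
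\begin{enumerate}
\item[(v)] Finite action sets $A^i(s)$, each with a map onto $M^i(s)$. Actions with the same move have the same effect on the transitions, but may differ in their costs.
\item[(vi)] An immediate cost $c(s,a^1,a^2)$ that player 1 pays to player 2.
\item[(vii)] Immediate costs $d^{i,k}(s,a^i)$ and bounds $\xi^i_k$, $k=1,\dots,n_i$, defining the constraints of player $i$.
\end{enumerate}
All numbers are rational and written in binary. In a \emph{one-sided} game $n_1=0$. In a \emph{two-sided} game $n_1,n_2\ge0$ are arbitrary.

\subsubsection*{Expected costs and equilibria}
Let $f=(f_s)$ and $g=(g_s)$ denote stationary strategies of players 1 and 2. We use the same letters for the mixed moves that they induce. Let $C(f,g)$ and $D^{i,k}(f,g)$ be the expected costs associated with $c$ and $d^{i,k}$. They are discounted sums multiplied by $1-\beta$ if $\beta<1$, and long run averages if $\beta=1$. A strategy of player $i$ is \emph{feasible} against a strategy of his opponent if $D^{i,k}\le\xi^i_k$ for all $k$.

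For $\eps\ge0$, a stationary pair $(f,g)$ is an \emph{$\eps$-equilibrium} if $D^{i,k}(f,g)\le\xi^i_k+\eps$ for all $i,k$, and
\[
C(f,g')-\eps\le C(f,g)\le C(f',g)+\eps
\]
for all $f'$ feasible against $g$ and all $g'$ feasible against $f$. For $\eps=0$ this is the stationary Nash equilibrium of \cite{AS,SH}, which we call an \emph{equilibrium}. A deviating player faces a constrained Markov decision process, so under (A1) it suffices to consider stationary deviations \cite{Altman}.

\subsubsection*{Assumptions}
\begin{enumerate}
\item[(A1)] If $\beta<1$, then $\gamma$ has full support. If $\beta=1$, then the chain is irreducible under every stationary pair.
\item[(A2)] Strong Slater condition: each constrained player $i$ has a stationary strategy with $D^{i,k}\le\xi^i_k-\eta$ for all $k$, against every stationary strategy of his opponent. This strategy and $\eta>0$ are given with the game.
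\end{enumerate}
Under these assumptions an equilibrium exists \cite{AS}.

Throughout, a constant hidden in $O(\cdot)$ has an upper bound that can be computed in polynomial time from the data under discussion. It may thus be exponentially large. We use Hoffman's bound \cite{Hoffman} in this form: a point that violates a solvable system of linear inequalities by at most $\delta$ is within $O(\delta)$ of a solution, and the constant depends only on the rational coefficient matrix.

\subsection{Occupation measures}
Let $e_s$ be the $s$th unit row vector. Put
\[
q(s,m^1,m^2)=e_s-\beta p(\cdot|s,m^1,m^2)+\beta\gamma,
\]
and extend $p$ and $q$ bilinearly to mixed moves. Let $Q(f,g)$ be the matrix with rows $q(s,f_s,g_s)$. Its rows sum to one. So $yQ=0$ implies that $y$ sums to zero and $y=\beta yP$, where $P$ is the transition matrix. By (A1) this gives $y=0$, and $Q$ is invertible. The vector $\pi=\pi^{f,g}$ of discounted or average state \emph{frequencies} is the solution of
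\begin{equation}\label{eq:freq}
\pi\,Q(f,g)=\gamma .
\end{equation}
The polynomials $\det Q$ and $\pi_s\det Q$ never vanish and are affine in the mixed move of each player at each state. Their absolute values are therefore smallest at pure pairs. Hence $\|Q^{-1}\|=O(1)$, the frequencies have Lipschitz constant $O(1)$, and $\pi_s\ge\mu$ for a number $\mu>0$ with $1/\mu=O(1)$.

The occupation measure of player 2 is $x^2(s,a)=\pi_sg_s(a)$. For fixed $f$, the map $g\mapsto x^2$ is a bijection onto the polytope
\[
X^2(f)=\Big\{x\ge0:\ \sum_{s,a}x(s,a)\,q(s,f_s,a)=\gamma\Big\}.
\]
Its inverse normalizes $x(s,\cdot)$ at each state. Both maps are smooth with Lipschitz constant $O(1)$. The cost and the constraints of player 2 are linear in $x^2$, so his best response is given by a linear program \cite{Altman}. We define $x^1$ and $X^1(g)$ in the same way.

\begin{lemma}\label{lem:repair}
If $g$ violates the constraints of player 2 against $f$ by at most $\delta$, then some strategy within $O(\delta)$ of $g$ is feasible against $f$. At each state it is a mixture of $g$ and the strategy in \textup{(A2)}. Consequently the polytope of feasible occupation measures of player 2 is $O(1)$-Lipschitz in $f$ for the Hausdorff distance. The same holds for player 1.
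\end{lemma}
\begin{proof}
Mix the two occupation measures in $X^2(f)$, with weight $\delta/(\delta+\eta)$ on the strategy in (A2). For the consequence, note that a strategy feasible against $f'$ violates the constraints against $f$ by $O(\|f-f'\|)$.
\end{proof}

\subsection{Influence dimension and the classification}
Let $T$ be the space of vectors $h=(h_s)$ in which each $h_s\in\mathbb R^{M^1(s)}$ sums to zero. If $f$ and $f+h$ are mixed moves, then \eqref{eq:freq} gives
\begin{equation}\label{eq:J}
\big(\pi^{f+h,g}-\pi^{f,g}\big)\,Q(f+h,g)=J_{f,g}h,
\qquad J_{f,g}h:=\beta\sum_s\pi^{f,g}_s\,p(\cdot|s,h_s,g_s).
\end{equation}
Put $N(f)=\bigcap_g\ker J_{f,g}\subseteq T$. Call two strategies of player 1 \emph{equivalent} if they give the same frequencies against every $g$. By \eqref{eq:J}, $f$ and $f+h$ are equivalent exactly when $h\in N(f)$. The \emph{influence dimension} of player 1 is
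\[
r_1=\max_f\ \operatorname{codim}N(f).
\]
It is the largest rank of the derivative of $f\mapsto(\pi^{f,g})_g$. Define $r_2$ symmetrically.

Taking $h$ supported at one state shows that $J_{f,g}=0$ if and only if $p(\cdot|s,m^1,g_s)$ is independent of $m^1$ for every $s$. This condition does not involve $f$. In particular, $r_1=0$ if and only if player 2 is the single controller.

\begin{theorem}\label{thm:main}
Fix a transition law satisfying \textup{(A1)}, and consider the one-sided or the two-sided games over it that satisfy \textup{(A2)}. Put $r=r_1$ in the one-sided case and $r=r_1+r_2$ in the two-sided case.
\begin{enumerate}
\item[(a)] If $r=0$, every game has a rational equilibrium, which is found by a linear program.
\item[(b)] If $r\ge1$, some game has no rational equilibrium.
\item[(c)] If $r=1$, an $\eps$-equilibrium can be computed in time polynomial in the size of the game and $\log(1/\eps)$.
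\item[(d)] If $r\ge2$, computing an $\eps$-equilibrium, with $\eps>0$ given in binary, is PPAD-complete.
\end{enumerate}
\end{theorem}

Part (a) is known \cite{HK,ASS,SH}. Parts (a) and (c) are proved in Section \ref{sec:easy}, and parts (b) and (d) in Section \ref{sec:hard} and Appendix A.

\begin{remark}\label{rem:qp}
A linear or quadratic program with rational data that attains its minimum has a rational global minimum \cite{Vavasis}. So for $r\ge1$ we cannot attach to every game such a program whose global minima are turned into equilibria by rational formulas. For $r=0$ we can, even with nonzero sum costs \cite{SH}. The hypothesis on the transitions in \cite[Section 2]{SH} is thus necessary for the quadratic programs given there.
\end{remark}

\begin{remark}
The hard instances in (d) have exponentially small $\eps$ and a growing number of constraints. We make no claim about constant accuracy, or about laws that violate (A1).
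\end{remark}

\subsection{Special cases}
\subsubsection*{(i) Single controller games}
Let player 2 be the single controller, so that $r_1=0$. Then $r_2$ is the dimension of the polytope of attainable frequencies. Suppose that the subscription based constraints of player 1 in \cite{ASS,SH} are replaced by realization based ones. The problem remains polynomial if this polytope is a point or a segment, which is always so with two states. For every other single controller law it becomes PPAD-complete.

\subsubsection*{(ii) Two states}
Let $\beta=1$ and let $y_s$ be the probability of leaving state $s$, so that $\pi_1=y_2/(y_1+y_2)$. If player 1 controls $y_1$ and player 2 controls $y_2$, then $r_1=r_2=1$. The one-sided problem is polynomial and the two-sided problem is PPAD-complete. Next let player 1 control $y_2$, and let $y_1$ be a sum of two nonconstant terms, one for each player. Then $r_1=2$, and already the one-sided problem is PPAD-complete.

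\section{Games with influence dimension at most one}\label{sec:easy}
\subsection{Mathematical programming formulation}
Let $F'$ be a nonempty rational polytope of equivalent strategies of player 1. The polytope $X'$ of feasible occupation measures of player 2 is the same against all $f\in F'$. On $F'\times X'$ the cost is the bilinear form
\[
B(f,x)=\sum_{s,a^1,a^2}f_s(a^1)\,c(s,a^1,a^2)\,x(s,a^2).
\]
Dualizing the inner problem in
\begin{equation}\label{eq:LP}
\min_{f\in F'}\ \max_{x\in X'}\ B(f,x)
\end{equation}
gives a linear program whose primal and dual solutions yield a rational saddle point. This is the program of \cite{ASS,SH}, with $F'$ described by subscription based constraints.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
All strategies of player 1 are equivalent. In the two-sided case $\pi$ is constant, so his constraints are linear in $f$. Apply \eqref{eq:LP} with $F'$ the set of his feasible strategies.
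\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
After exchanging the players if necessary, $r_1=1$, and either player 1 has no constraints or $r_2=0$. In both cases the feasibility of $f$ does not depend on $g$.

Choose pure moves $\bar g$ with $J_{f,\bar g}\ne0$ for all $f$. Since $N(f)\subseteq\ker J_{f,\bar g}\ne T$ and $r_1=1$, we have $N(f)=\ker J_{f,\bar g}$ for every $f$. By \eqref{eq:J}, two strategies with the same frequencies against $\bar g$ are equivalent. The map $f\mapsto\pi^{f,\bar g}$ has rank one. It is a diffeomorphism onto $X^1(\bar g)$ followed by a linear map, so its image is a segment. Choose a state $s^*$ whose frequency varies on this segment, and put $\tau(f)=\pi^{f,\bar g}_{s^*}$. Write $\pi^\tau$ for the point of the segment with parameter $\tau$.

Let $Y\subseteq X^1(\bar g)$ be the polytope of feasible occupation measures, and $[\tau_0,\tau_1]$ the range of $\tau$ on the feasible strategies. For $\tau$ in this range, the feasible strategies with parameter $\tau$ form the polytope
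\[
F_\tau=\big\{f:\ (\pi^\tau_sf_s(a))_{s,a}\in Y\big\}.
\]
They are equivalent. Let $X_\tau$ be the corresponding polytope of player 2. Hoffman's bound, applied to the slices of $Y$, and Lemma \ref{lem:repair} give
\begin{equation}\label{eq:lip}
\operatorname{dist}(F_\tau,F_{\tau'})+\operatorname{dist}(X_\tau,X_{\tau'})=O(|\tau-\tau'|)
\end{equation}
for the Hausdorff distance. Let $(f_\tau,x_\tau)$ be the saddle point on $F_\tau\times X_\tau$ computed from \eqref{eq:LP}, and let $g_\tau$ be the normalization of $x_\tau$. Let $\hat f(g)$ be a feasible best response to $g$, also computed by linear programming. Given $\delta>0$, the algorithm performs two bisections.
\begin{enumerate}
\item Call $\tau$ low if $\tau(\hat f(g_\tau))\ge\tau$, and high if $\tau(\hat f(g_\tau))\le\tau$. Then $\tau_0$ is low and $\tau_1$ is high. Find a low $\tau^-$ and a high $\tau^+$ with $0\le\tau^+-\tau^-\le\delta$.
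\item For $\theta\in[0,1]$ let $x^\theta=(1-\theta)x_{\tau^-}+\theta x_{\tau^+}$, with normalization $g^\theta$. Call $\theta$ low if $\tau(\hat f(g^\theta))\ge\tau^-$, and high if $\tau(\hat f(g^\theta))\le\tau^+$. Then $0$ is low, $1$ is high, and every $\theta$ is low or high. Find a low $\theta^-$ and a high $\theta^+$ with $|\theta^+-\theta^-|\le\delta$.
\item Output $(f,g)=(f_{\tau^-},g^{\theta^-})$.
\end{enumerate}
Each bisection takes at most $\lceil\log_2(1/\delta)\rceil$ rounds. All the linear programs have size polynomial in the size of the game and $\log(1/\delta)$. It remains to show that $(f,g)$ is an $O(\delta)$-equilibrium.

Let $\nu=B(f_{\tau^-},x_{\tau^-})$, and let $F^*$ be the union of the $F_\tau$ with $\tau\in[\tau^-,\tau^+]$. By \eqref{eq:lip} the saddle value is $\nu+O(\delta)$ for each such $\tau$. So both $x_{\tau^-}$ and $x_{\tau^+}$ lie within $O(\delta)$ of each such $X_\tau$, and both satisfy $B(f',\cdot)\ge\nu-O(\delta)$ for all $f'\in F^*$. These two properties pass to the convex combination $x^{\theta^-}$. By the first, against any $f'\in F^*$ the strategy $g$ is within $O(\delta)$ of a feasible strategy, and its occupation measure is $x^{\theta^-}+O(\delta)$. By the second,
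\begin{equation}\label{eq:lower}
C(f',g)\ge\nu-O(\delta)\qquad\text{for all }f'\in F^*.
\end{equation}
On the other hand, $C(f,g')\le\nu$ for every $g'$ feasible against $f$. Hence $C(f,g)=\nu+O(\delta)$, and the conditions on player 2 hold up to $O(\delta)$.

Both $\hat f(g^{\theta^-})$ and $\hat f(g^{\theta^+})$ are feasible $O(\delta)$-best responses to $g$. The segment between their occupation measures in $X^1(g)$ gives a continuous path of such responses. Its parameter is at least $\tau^-$ at one end and at most $\tau^+$ at the other, so the path meets $F^*$. By \eqref{eq:lower}, no feasible response to $g$ costs less than $\nu-O(\delta)$.
\end{proof}

\subsection{A numerical example}
Let $\beta=1$ and $S=\{1,2\}$. At each state player 1 selects $(\frac13,\frac23)$ or $(\frac23,\frac13)$ as the distribution of the next state. Thus $r=1$, and $\tau=\pi_1$ ranges over $[\frac13,\frac23]$. Player 2 either rests or works, and receives the following amounts.
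\begin{center}
\begin{tabular}{|c|c|c|}\hline
 & rest & work\\ \hline
$s=1$ & 1 & 5\\ \hline
$s=2$ & 0 & 4\\ \hline
\end{tabular}
\end{center}
His constraints are $x^2(s,\text{rest})\ge\frac14$ for $s=1,2$. Always resting satisfies (A2). His best response rests with probability $1/(4\pi_s)$ at state $s$. Player 1 then faces the costs $5-1/\tau$ at state 1 and $4-1/(1-\tau)$ at state 2. Their difference increases with $\tau$ and changes sign, so it must vanish in equilibrium. Every equilibrium therefore has
\[
\tau=\frac{3-\sqrt5}{2},\qquad C=\frac{7-\sqrt5}{2}.
\]

\section{Irrational equilibria and PPAD-hardness}\label{sec:hard}
\subsection{Extended games}
Our constructions are easier to describe in a more flexible model. An \emph{extended game} over $\mathcal P$ has the following rational data.
\begin{enumerate}
\item[(i)] At state $s$, player $i$ randomizes over a finite list of \emph{options}, each of which is a lottery over $M^i(s)$. Now $x^i$ denotes his occupation measure on state-option pairs.
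\item[(ii)] A constrained player also has finitely many \emph{controls}. Control $j$ is located at a state $s(j)$, and the player chooses its value $\zeta_j\in\mathbb R$. We call $z_j=\pi_{s(j)}\zeta_j$ its \emph{total}.
\item[(iii)] The immediate cost at $s$ is biaffine in the choices of the two players at $s$. A choice consists of a mixed option and the values of the controls located at $s$.
\item[(iv)] The constraint of player $i$ is $(x^i,z^i)\in Z^i$. Here $Z^i$ is a bounded polytope, given by inequalities, in which every probability vector $x^i$ has a completion $z^i$.
\end{enumerate}
A \emph{$\kappa$-equilibrium} of an extended game is a pair of strategies that satisfies the constraints, and from which no feasible deviation gains more than $\kappa$.

A player can select any totals allowed by $Z^i$. His opponent, however, takes the values $\zeta_j$ as given. If the opponent changes the frequencies from $\pi$ to $\pi'$, then
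\begin{equation}\label{eq:rescale}
z_j\quad\text{becomes}\quad z_j\,\pi'_{s(j)}/\pi_{s(j)}.
\end{equation}

\begin{lemma}\label{lem:ext}
From an extended game $E$ over $\mathcal P$ and a rational $\kappa\ge0$ one can compute in polynomial time a game $G$ over $\mathcal P$ and a rational $\eps\ge0$, positive if $\kappa$ is, with the following properties. The game $G$ satisfies \textup{(A2)}, and a player without constraints in $E$ has none in $G$. Each action of $G$ names an option. The mixed options named in any $\eps$-equilibrium of $G$ can be completed by controls to a $\kappa$-equilibrium of $E$.
\end{lemma}
\begin{proof}
\emph{Step 1: removing the controls.} We first build a finite game $G'$ whose actions still carry lotteries. Give each constrained player one more control, with total $e$. An action at $s$ is an option together with a \emph{label}. The label is a vector indexed by the player's controls at $s$, and is either $0$ or $\pm K$ times a unit vector. The mean of the label is the vector of control values. By (iii), the cost of $E$ is then the expectation of an immediate cost.

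Write $Z^i$ as $\mathbf Ex+\mathbf Fz\le\mathbf b$. The constraints in $G'$ are
\[
\mathbf Ex+\mathbf Fz-\mathbf b\le e\mathbf 1,\qquad e\ge0 .
\]
They are linear in the player's occupation measure on state-action pairs, so they have the form (vii). In addition the player pays $\Lambda_1e$ to his opponent. Choose $K$ so that $\mu K$ exceeds $\|z\|_1$ on $Z^i$, and exceeds $1+\|\mathbf Ex-\mathbf b\|_\infty$ for all probability vectors $x$. Then every feasible strategy of $E$ is available with $e=0$. Giving the new control the value $K$ and all others the value $0$ satisfies the constraints with slack one, whatever moves are played.

Consider an $\eps$-equilibrium of $G'$ and a constrained player. We have $e\ge-\eps$. By (iv) and Hoffman's bound there is $\tilde z$ with $(x,\tilde z)\in Z^i$ and $\|\tilde z-z\|=O(e+\eps)$. By changing only his labels, the player can pass to $\tilde z$ and $e=0$. This deviation is feasible and leaves $\pi$ unchanged. Apart from his penalty, it changes the cost by at most $K_1(e+\eps)$, where $K_1=O(1)$ does not depend on $\Lambda_1$. Hence $\Lambda_1e\le K_1(e+\eps)+\eps$. With $\Lambda_1=K_1+1$ we obtain $|e|+\|\tilde z-z\|=O(\eps)$.

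Make this replacement for each constrained player. The feasibility of a deviation does not depend on the opponent's labels, and its cost changes by $O(\eps)$. So the result is an $O(\eps)$-equilibrium of $E$.

\emph{Step 2: removing the lotteries.} An action of $G$ at $s$ consists of an announced action of $G'$, a move, and a \emph{check}. The check is a vector indexed by the opponent's moves, and is either $0$ or plus or minus a unit vector. The moves determine the transitions. The announcements determine the constraints and a cost $C_0$, as in $G'$. Let $\Delta^i_s$ be the distribution of the move of player $i$ at $s$ minus the mean of his announced lottery. Let $\chi^i_s$ be the mean of his check. We add
\[
\Lambda_2\,(\chi^2_s\cdot\Delta^1_s-\chi^1_s\cdot\Delta^2_s)
\]
to the immediate cost; this is bilinear in the mixed actions. Put $\Delta^i=\max_s\|\Delta^i_s\|_\infty$, and call a strategy honest if $\Delta^i=0$. The strategy with slack one from Step 1, played honestly and without checks, satisfies (A2).

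Consider an $\eps$-equilibrium of $G$, with cost $C$. Player 1 can make his moves honest, restore feasibility by Lemma \ref{lem:repair}, and use the best check at every state. Player 2 can do likewise. Therefore
\[
C_0-K_2(\Delta^2+\eps)+\mu\Lambda_2\Delta^1-\eps\ \le\ C\ \le\ C_0+K_2(\Delta^1+\eps)-\mu\Lambda_2\Delta^2+\eps,
\]
where $K_2=O(1)$ does not depend on $\Lambda_2$. With $\mu\Lambda_2=K_2+1$ we get $\Delta^1+\Delta^2=O(\eps)$. So the announcements give in $G'$ the same frequencies and cost as the pair in $G$, up to $O(\eps)$. A feasible deviation in $G'$ can be played in $G$ honestly and without checks. After an application of Lemma \ref{lem:repair} it is feasible there, and has the same cost up to $O(\eps)$. Thus the announcements form an $O(\eps)$-equilibrium of $G'$. Now apply Step 1, and take $\eps$ to be a sufficiently small multiple of $\kappa$.
\end{proof}

\subsection{Irrational equilibria}
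\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
After exchanging the players if necessary, $r_1\ge1$ and player 2 may have constraints. At some state, two moves of player 1 give different transitions against some move of player 2. Take these as the options at that state, and give each player one option at every other state. By \eqref{eq:J} the frequencies fill a segment $\pi^\tau=\pi^0+\tau\alpha$, $\tau\in[0,1]$, with $\alpha\ne0$. Choose states $u,v$ with $\alpha_u>0>\alpha_v$.

Player 2 has one control at $u$ and one at $v$. The immediate cost at these states is the value of the control, and it is zero elsewhere. His constraints are $z_u=k_0\pi_u+k_1$ and $z_v=k_2$. Consider an equilibrium with parameter $\tau$. By \eqref{eq:rescale}, the cost of a deviation of player 1 to $\tau'$ is affine in $\tau'$, with slope
\[
k_0\alpha_u+k_1\frac{\alpha_u}{\pi^\tau_u}+k_2\frac{\alpha_v}{\pi^\tau_v}.
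\]
The polynomials $\pi^\tau_u\pi^\tau_v$, $\pi^\tau_v$, $\pi^\tau_u$ form a basis of the polynomials in $\tau$ of degree at most two. So we can choose rational $k_0,k_1,k_2$ for which the slope is $(2\tau^2-1)/(\pi^\tau_u\pi^\tau_v)$. A positive slope forces $\tau=0$, where the slope is negative. A negative slope forces $\tau=1$, where it is positive. Hence $\tau=1/\sqrt2$. The frequencies are then irrational, and so is the mixed option of player 1. Apply Lemma \ref{lem:ext} with $\kappa=0$.
\end{proof}

\subsection{Circuits and squares as linear programs}
We reduce from the following problem. The input is a circuit built from rational constants, addition, maximum and multiplication by rational constants. It computes a map $\Phi:\mathbb R^2\to\mathbb R^2$ that sends $[0,1]^2$ into itself. Finding a fixed point in $[0,1]^2$ is PPAD-hard, by a theorem of Mehta \cite{Mehta} based on \cite{CD}.

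It is enough to find $t\in[0,1]^2$ with $\|t-\Phi(t)\|\le\eps_0$, for a suitable $\eps_0$ of polynomial length. Indeed, fix at each maximum gate an argument that is active at $t$. On the polygon where these arguments stay active, $\Phi$ is affine. The minimum of $\|t'-\Phi(t')\|_\infty$ there is the value of a linear program of polynomial size, so it is zero if it is small enough.

Part (a) of the next lemma is a quantitative form of the simulation in \cite{Mehta}. Part (b) uses the sawtooth approximation of the square \cite{Yarotsky,BHH}.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[(a)] One can compute in polynomial time a system of linear inequalities in $u,\sigma\in\mathbb R^2$, $w\in\mathbb R$ and auxiliary variables with the following properties. Every $u$ has an \emph{exact completion}, which is $O(1)$-Lipschitz in $u$ and has $\sigma=u-\Phi(u)$. Denote its $w$-coordinate by $w^*(u)$. Then every solution satisfies
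\[
w-w^*(u)\ge\|\sigma-(u-\Phi(u))\|_1 .
\]
\item[(b)] For $n\ge1$ there is a system of linear inequalities of size polynomial in $n$, in variables $y\in[0,1]$, $\sq\in[0,1]$ and auxiliary variables in $[0,1]$, with the following properties. Every solution has $\sq\ge y^2$, and every $y$ has a completion with $\sq\le y^2+4^{-n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write the circuit as $v_j=\max\{0,\ell_j(u,v_1,\dots,v_{j-1})\}$, $j=1,\dots,n$, with $\ell_j$ affine and with $u-\Phi(u)$ an affine function of $(u,v)$. Let $K\ge1$ bound the absolute values of all coefficients. Impose $v_j\ge0$ and $v_j\ge\ell_j$, and let $\sigma$ be the affine output. Put $w=\sum_j\omega_jv_j$ with $\omega_j=2K(2K+1)^{n-j}$. The exact completion is given by the true gate values $v^*$.

For any solution put $d_j=v_j-v^*_j$. Then $d_j\ge-K\sum_{i<j}|d_i|$, and so $d_j\ge|d_j|-2K\sum_{i<j}|d_i|$. Since $\omega_i=2K+2K\sum_{j>i}\omega_j$, summation gives $w-w^*(u)\ge2K\sum_i|d_i|$. This implies the claim.

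(b) Impose $y_0=y$, $0\le y_j\le\min\{2y_{j-1},2-2y_{j-1}\}$ for $j=1,\dots,n$, and $\sq=y-\sum_{j=1}^n4^{-j}y_j$. Let $\varphi(y)=y(1-y)$. The function $y+\varphi(y)$ increases on $[0,1]$. So $\varphi(y_{j-1})\ge(y_j+\varphi(y_j))/4$, with equality when $y_j$ is as large as possible. By induction $\sq\ge y^2+4^{-n}\varphi(y_n)$, with equality for the greedy choice.
\end{proof}

When these systems are used in a polytope $Z^i$, the input $u$ ranges over a bounded set. We then add bounds on the other variables that are wide enough to contain the completions just described.

\subsection{One player with influence dimension at least two}
Against a fixed $g$, the frequencies may reveal only one parameter of $f$, as happens with two states. Player 2 can nevertheless read two parameters. To do so he projects a fixed point onto $X^2(f)$. The projection responds both to the position and to the tilt of this polytope.

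In this subsection the options of player 2 are his moves. Given $\bar f$ and $h^1,h^2\in T$, put $f(t)=\bar f+t_1h^1+t_2h^2$. Let $H(t)$ be the matrix with rows $q(s,f(t)_s,m)$, for $s\in S$ and $m\in M^2(s)$. Let $L(t)=\{x:xH(t)=\gamma\}$, so that $X^2(f(t))$ is the nonnegative part of $L(t)$.

\begin{lemma}\label{lem:read}
Let $r_1\ge2$. There are rational $\bar f,h^1,h^2,x^\circ$, with $\bar f$ completely mixed and each $h^i$ supported at one state $s_i$, such that the orthogonal projection $R(t)$ of $x^\circ$ onto $L(t)$ has the following properties. It is smooth near $0$, all coordinates of $R(0)$ are positive, and its derivative at $0$ has rank two.
\end{lemma}
\begin{proof}
Rank is lower semicontinuous, so $\operatorname{codim}N(\bar f)\ge2$ for some rational completely mixed $\bar f$. Rational vectors supported at one state span $T$. Choose two of them, $h^1$ and $h^2$, that are independent modulo $N(\bar f)$.

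The matrix $H=H(0)$ has full column rank, since it contains an invertible matrix $Q(\bar f,g)$. So $R$ is smooth near $0$. Put $H_i=\partial H/\partial t_i$ and $V=\{x:xH=0\}$. Take $x^\circ=y+\lambda H^{\mathsf T}$ with $y\in L(0)$ and $\lambda\in\mathbb R^S$; then $R(0)=y$. Differentiating $R(t)H(t)=\gamma$ and $R(t)=x^\circ-\lambda(t)H(t)^{\mathsf T}$ at $0$ gives
\[
(\partial_iR)H=-a_i(y),\qquad \operatorname{proj}_V\partial_iR=-b_i(\lambda),
\]
where $a_i(y)=yH_i$ and $b_i(\lambda)=\operatorname{proj}_V(\lambda H_i^{\mathsf T})$. It suffices to make the two vectors $(a_i(y),b_i(\lambda))$, $i=1,2$, linearly independent.

If $y$ is the occupation measure of $g$, then $a_i(y)=-J_{\bar f,g}h^i$. So $a_1$ and $a_2$ are linearly independent as functions on $L(0)$. Suppose that the two vectors were dependent for all $(y,\lambda)$. If $b_1$ and $b_2$ vanish identically, then $VH_i=0$. Both $a_i$ are then constant on $L(0)$, hence independent at every point, a contradiction. Otherwise we may assume $b_1(\lambda)\ne0$ for some $\lambda$. Then $b_2(\lambda)=kb_1(\lambda)$ for a unique $k$, and dependence forces $a_2(y)=ka_1(y)$ for all $y$. This is again a contradiction.

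So some $2\times2$ minor is a nonzero polynomial on $L(0)\times\mathbb R^S$. It is nonzero at a rational point with $y>0$.
\end{proof}

\begin{proof}[Proof of hardness in Theorem \ref{thm:main}(d) when $r_1\ge2$]
The objects of Lemma \ref{lem:read} depend only on the law. Let $\bar x=R(0)$, let $\bar\pi$ be its state marginal, and let $\Theta$ be a rational left inverse of the derivative of $R$ at $0$. Take a small rational $\kappa>0$ and put $\rho=\kappa^2$. In this proof and the next, hidden constants depend on the law and the circuit, but not on $\kappa$.

\emph{The extended game.} Player 1 has no constraints. His options at $s$ are the pairs $a\in\{0,1\}^2$, with lotteries $f(\rho a)_s$. Let $t_i$ be the probability that $a_i=1$ at state $s_i$. His mixed moves are then $f(\rho t)$, and he can select any $t\in[0,1]^2$. For small $\kappa$ the lotteries are well defined and $R(\rho t)\in X^2(f(\rho t))$.

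Write $x=x^2$. The following variables are totals of controls of player 2, and the conditions on them define $Z^2$.
\begin{enumerate}
\item[(i)] $u=\rho^{-1}\Theta(x-\bar x)$, together with $\sigma$, $w$ and the auxiliary variables of Lemma \ref{lem:blocks}(a).
\item[(ii)] A variable $\sq\ge\|x-x^\circ\|^2$, which for every $x$ can be made at most $\|x-x^\circ\|^2+\kappa^6$. It is obtained by applying Lemma \ref{lem:blocks}(b) to each coordinate of $x$ and adding affine terms.
\item[(iii)] $U_s=\bar\pi_sU$ for $s\in S$, where $U=\kappa^{-5}(\sq-\|\bar x-x^\circ\|^2)$.
\end{enumerate}
Locate $\sigma_i$ at $s_i$, locate $U_s$ at $s$, and locate the other controls anywhere. The immediate cost contains $a_i$ times the value of the control $\sigma_i$, $-2$ times the value of $w$, and $-1$ times the value of $U_s$, each at the state of that control. The expected cost is
\[
C=t\cdot\sigma-2w-\sum_sU_s=t\cdot\sigma-2w-U .
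\]
Consider a $\kappa$-equilibrium.

\emph{Player 2 evaluates $\Phi$ near $t$.} The function $\psi(u)=t\cdot(u-\Phi(u))-2w^*(u)$ is $O(1)$-Lipschitz. By Lemma \ref{lem:blocks}(a),
\begin{equation}\label{eq:psi}
t\cdot\sigma-2w\le\psi(u)-(w-w^*(u)).
\end{equation}
Player 2 can deviate to $x'=R(\rho t)$, with the exact completion in (i) and a smallest $\sq$ in (ii). The resulting input is $u'=t+O(\rho)$. Put $D=\|x-x'\|$. Since the deviation gains at most $\kappa$,
\begin{equation}\label{eq:key}
(w-w^*(u))+\kappa^{-5}\big(\sq-\|x'-x^\circ\|^2\big)\le\psi(u)-\psi(u')+2\kappa\le O(D\kappa^{-2})+2\kappa .
\end{equation}
As $x\in L(\rho t)$, Pythagoras' theorem gives $\sq-\|x'-x^\circ\|^2\ge D^2$. Hence $D^2\le O(D\kappa^3)+2\kappa^6$, and $D=O(\kappa^3)$. Both terms on the left of \eqref{eq:key} are nonnegative, so both are $O(\kappa)$. It follows that $u=t+O(\kappa)$ and $x=\bar x+O(\kappa^2)$, and therefore
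\begin{equation}\label{eq:est}
\sigma=t-\Phi(t)+O(\kappa),\qquad w=O(1),\qquad U=O(\kappa^{-3}),\qquad \pi=\bar\pi+O(\kappa^2).
\end{equation}

\emph{Player 1 responds only to $\sigma$.} Let him deviate to $t'$. The new frequencies are $\pi'=\pi+O(\kappa^2)$. By \eqref{eq:rescale} and \eqref{eq:est}, the sum of the $U_s$ changes by
\[
U\sum_s\frac{\bar\pi_s}{\pi_s}(\pi'_s-\pi_s)=U\sum_s\Big(\frac{\bar\pi_s}{\pi_s}-1\Big)(\pi'_s-\pi_s)=O(\kappa^{-3}\kappa^2\kappa^2)=O(\kappa).
\]
The totals $\sigma$ and $w$ change by $O(\kappa^2)$. So the cost changes by $(t'-t)\cdot\sigma+O(\kappa)$, and this change is at least $-\kappa$. Taking $t'=\Phi(t)$ gives
\[
\|t-\Phi(t)\|^2=O(\kappa).
\]
A number $\kappa$ of polynomial length makes this at most $\eps_0^2$. The extended game then has polynomial size, and Lemma \ref{lem:ext} completes the reduction.
\end{proof}

\subsection{Two players with positive influence dimension}
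The preceding proof covers the one-sided case. By symmetry it also covers the two-sided case if $r_1\ge2$ or $r_2\ge2$. The two-sided case with $r_1=r_2=1$ remains. Here each player owns one coordinate of $t$ and reads the other.

\begin{proof}[Proof of hardness in Theorem \ref{thm:main}(d) when $r_1=r_2=1$]
Choose rational completely mixed $\bar f,\bar g$, and for each player $i$ a rational direction $h^i$ supported at one state $s_i$, such that the derivative $\alpha^i$ of $\pi$ at $(\bar f,\bar g)$ along $h^i$ is nonzero. By \eqref{eq:J} this is possible for generic $\bar f,\bar g$. Put $\bar\pi=\pi^{\bar f,\bar g}$ and $\rho=\kappa^2$. Each player has options $a\in\{0,1\}$, with lotteries $\bar f_s+\rho ah^1_s$ and $\bar g_s+\rho ah^2_s$ respectively. Let $t_i$ be the probability that player $i$ takes option $1$ at $s_i$. For all strategy pairs,
\[
\pi=\bar\pi+\rho(t_1\alpha^1+t_2\alpha^2)+O(\rho^2),\qquad x^i(s_i,1)/\bar\pi_{s_i}=t_i+O(\rho).
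\]
Solve the first relation for the opponent's parameter, at a state where the opponent's derivative is nonzero. This gives each player $i$ an affine function $\hat t^{\,i}$ of his own occupation measure with $\hat t^{\,i}=t+O(\rho)$.

Fix a state $s_0$. Player 1 has one control, located at $s_0$, whose total must equal $\hat t^{\,1}_2$. Let $y$ be $\bar\pi_{s_0}$ times its value. Then $y=t_2+O(\rho)$ whenever his constraint holds. Player 2 has the following totals.
\begin{enumerate}
\item[(i)] $u_1=\hat t^{\,2}_1$, and a free variable $u_2\in[0,1]$ located at $s_0$.
\item[(ii)] The variables of Lemma \ref{lem:blocks}(a) for $u$, with $\sigma_1$ located at $s_1$.
\item[(iii)] The variables of Lemma \ref{lem:blocks}(b) for $u_2$, with $4^{-n}\le\kappa^2$.
\item[(iv)] A variable $k\ge|\hat t^{\,2}_2-u_2+\sigma_2|$, with a sufficiently large upper bound.
\end{enumerate}
The expected cost is
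\[
C=t_1\sigma_1-2w-k+\kappa^{-1}(2yu_2-\sq).
\]
The term $yu_2$ comes from the product of two control values at $s_0$, so the immediate cost is biaffine.

Consider a $\kappa$-equilibrium. Player 2 can deviate to $t'_2=\Phi_2(t)$ and $u'_2=t_2$, with the exact completion and the smallest $\sq$ and $k$. This leaves $y$ unchanged, and gives $u'=t+O(\rho)$ and $k'=O(\rho)$. Use \eqref{eq:psi} with $(t_1,0)$ in place of $t$, together with $2yu_2-\sq\le y^2-(u_2-y)^2$. We obtain
\[
(w-w^*(u))+k+\kappa^{-1}(u_2-y)^2\le O(|u_2-y|)+O(\kappa).
\]
Hence $|u_2-y|=O(\kappa)$, and all three terms on the left are $O(\kappa)$. So $u=t+O(\kappa)$ and $\sigma=t-\Phi(t)+O(\kappa)$. By (iv), $\sigma_2=O(\kappa)$.

Player 1 can deviate to $t'_1=\Phi_1(t)$ and adjust his control to stay feasible. Then $y$ changes by $O(\rho)$. The totals $\sigma_1,w,k,u_2,\sq$ are $O(1)$, so by \eqref{eq:rescale} they also change by $O(\rho)$. The cost changes by $(t'_1-t_1)\sigma_1+O(\kappa)$, which gives $(t_1-\Phi_1(t))^2=O(\kappa)$. Thus $\|t-\Phi(t)\|^2=O(\kappa)$, and we finish with Lemma \ref{lem:ext} as before.
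\end{proof}

\section{Exact equilibria when the law is part of the input}\label{sec:fixp}
We now let the number of states grow. The next theorem also covers the two classes of \cite{SH} with coupled constraints, in which the immediate costs $d^{2,k}$ may depend on both players.

\begin{theorem}\label{thm:fixp}
Fix a rational $\beta\in(0,1]$. Given a transition law and a game over it satisfying \textup{(A1)} and \textup{(A2)}, computing an exact equilibrium is FIXP-complete. The problem is FIXP-hard for each of the following classes of two player zero sum games, in which only player 2 has constraints and \textup{(A2)} holds.
\begin{enumerate}
\item[(a)] Games as in Section \ref{sec:model} with player 1 as the single controller.
\item[(b)] Games with uncontrolled transitions and coupled constraints. These belong to the single controller class of \cite[Section 2]{SH}.
\item[(c)] Average cost games with independent state processes and coupled constraints \cite[Section 3]{SH}.
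\end{enumerate}
\end{theorem}
\begin{proof}
Membership is proved in Appendix A. Let $\clip$ denote truncation to $[0,1]$. We first show that it is FIXP-hard to solve systems
\begin{equation}\label{eq:system}
t_i=\clip\big(\ell_i(t)/\ell'_i(t)\big),\qquad i=1,\dots,n,
\end{equation}
where $\ell_i,\ell'_i$ are rational affine functions and $\ell'_i>0$ on $[0,1]^n$.

Such systems can multiply. If $y,y'$ are variables, add $w=(1-y)/(1+y)$ and $w'=y'/(1+w)$. Both lie in $[0,1]$, and $yy'=2w'-y'$.

Now take a three player game, for which computing an exact Nash equilibrium is FIXP-complete \cite{EY}. Let $y_{ij}$ stand for the probability of pure strategy $j$ of player $i$, and $u_{ij}(y)$ for its payoff. After rescaling, $u_{ij}$ is $\frac12$ plus a small bilinear form and lies in $(0,1)$ on the whole cube. Using the products above, impose
\[
y_{ij}=\clip(y_{ij}+u_{ij}-v_i),\qquad v_i=\clip\Big(v_i+\sum_jy_{ij}-1\Big).
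\]
If $\sum_jy_{ij}>1$, then $v_i=1$ and all $y_{ij}=0$. If $\sum_jy_{ij}<1$, then $v_i=0$ and all $y_{ij}=1$. Both are impossible, so $y$ is a strategy profile. If $y_{ij}>0$ and $j'\ne j$, then $y_{ij'}<1$, and hence $u_{ij}\ge v_i\ge u_{ij'}$. So $y$ is a Nash equilibrium.

(a) Given \eqref{eq:system}, take states $s_i,s_i^0,s_i^1$ for $i=1,\dots,n$, with $\gamma$ uniform. At $s_i$ player 1 chooses $a\in\{0,1\}$. The next state is $s_i^a$ with probability $\frac23$ and $s_i^{1-a}$ otherwise. From $s_i^0$ and $s_i^1$ the chain moves to a uniformly chosen $s_j$. This law satisfies (A1). If $t_i$ is the probability of $a=1$ at $s_i$, then $\pi(s_i)$ is constant and
\[
\pi(s_i^1)=b+b't_i,\qquad \pi(s_i^0)=b+b'(1-t_i)
\]
with rational $b,b'>0$. In particular $t$ is an affine function of $x^2$.

Player 2 has one control at each $s_i^a$, with total $z_i^a$. Its value is the immediate cost there, and the cost at $s_i$ is zero. His constraints are
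\[
b'(z_i^1+z_i^0)=-\ell'_i(t),\qquad (b+b')z_i^1-bz_i^0=-\ell_i(t),
\]
which determine the totals uniquely. By \eqref{eq:rescale}, the cost of a deviation of player 1 to $t'$ is affine in $t'$. Its slope in $t'_i$ has the sign of
\[
z_i^1\pi(s_i^0)-z_i^0\pi(s_i^1)=\ell'_i(t)\,t_i-\ell_i(t).
\]
In equilibrium a positive slope forces $t_i=0$ and a negative slope forces $t_i=1$. This is \eqref{eq:system}. Since the options are the moves, Step 1 of Lemma \ref{lem:ext} already gives a game over the law. In that game the $t_i$ are coordinates of $f$.

(b) In the game just built, the cost and each constraint have the form $\sum_s\pi_s\varphi(s,g_s)$ with $\varphi(s,\cdot)$ linear. Merge $s_i,s_i^0,s_i^1$ into one state $i$, and draw the state uniformly at every stage. At state $i$, player 1 chooses $a\in\{0,1\}$ and player 2 chooses a triple $(o,o^0,o^1)$ of his former actions. Replace $\varphi$ by the immediate cost
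\[
n\big[\pi(s_i)\varphi(s_i,o)+(b+b'(1-a))\varphi(s_i^0,o^0)+(b+b'a)\varphi(s_i^1,o^1)\big].
\]
The expected costs are the same functions as before of $t$ and of the marginals of the triples. So (A2) still holds, and every equilibrium solves \eqref{eq:system}.

(c) Give each player his own privately observed state, drawn uniformly from $\{1,\dots,n\}$ at every stage. Let the immediate costs be $n$ times those of (b) if the two states coincide, and zero otherwise. The expected costs of stationary pairs are those of (b).
\end{proof}

\begin{remark}
The equation $t=\clip(t+\frac12-t^k)$ can be written in the form \eqref{eq:system}, and its only solution is $2^{-1/k}$. So each of the three classes contains games all of whose equilibria have a coordinate of algebraic degree $k$. As in Remark \ref{rem:qp}, the programs [MP1], [MP2] and [MP3] of \cite{SH} cannot be replaced by quadratic programs with rational data, even in the zero sum case.
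\end{remark}

\appendix
\section*{Appendix A}
\subsubsection*{Membership in PPAD}
We use the following result \cite[Section 2]{EY}. Suppose that a family of maps $\Psi$ from a rational polytope into itself is computable in polynomial time at rational points. Suppose also that it is polynomially continuous, meaning that an input accuracy of polynomial length suffices for any given output accuracy. Then finding $y$ with $\|\Psi(y)-y\|\le\delta$, for $\delta$ given in binary, is in PPAD.

Given $(f,g)$, let $x$ be the occupation measure of player 2, and let $c_f(s,a)=c(s,f_s,a)$. Let $x'$ be the Euclidean projection of $x+c_f$ onto his feasible polytope against $f$, and let $g'$ be its normalization. Define $f'$ in the same way with the cost negated, and put $\Psi(f,g)=(f',g')$. The projections are computable in polynomial time \cite{KTK}.

If $a$ and $b$ are the projections of a point $y$ onto two closed convex sets at Hausdorff distance $\delta$, then adding the two projection inequalities gives $\|a-b\|^2\le\delta(\|y-a\|+\|y-b\|)$. By Lemma \ref{lem:repair}, $\Psi$ is therefore H\"older continuous with exponent $\frac12$ and constant $O(1)$. So it is polynomially continuous.

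If $\|\Psi(f,g)-(f,g)\|\le\delta$, then $\|x'-x\|=O(\delta)$, and $g$ is feasible up to $O(\delta)$. Every feasible $\tilde x$ satisfies $(x+c_f-x')\cdot(\tilde x-x')\le0$, which gives $c_f\cdot(\tilde x-x)\le O(\delta)$. The same holds for player 1. Thus $(f,g)$ is an $O(\delta)$-equilibrium. This completes the proof of Theorem \ref{thm:main}(d).

\subsubsection*{Membership in FIXP}
We use the optimization gate of \cite{FHHH}. It is an algebraic circuit of polynomial size, with auxiliary variables, whose inputs are the coefficients of a linear program over a box. Suppose that the equality constraints are linearly independent, and that some point in the interior of the box satisfies them and satisfies all inequalities strictly. Then the output is an optimal solution whenever the auxiliary variables are at a fixed point.

Apply the gate to the two best response programs, over the box $[-2,2]$ in each coordinate. Their coefficients are affine in the opponent's strategy. The equalities defining $X^1(g)$ and $X^2(f)$ are independent because $Q$ is invertible. A completely mixed strategy close to the one in (A2) gives a strictly feasible point. For an unconstrained player any completely mixed strategy does.

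It remains to turn an output $x$ into a strategy by a circuit that is defined everywhere. At each state, take the positive part of $x(s,\cdot)$, raise its sum to $\mu$ if necessary by adding the same amount to all coordinates, and normalize. On an occupation measure this is the usual normalization. At a fixed point of the resulting circuit each strategy is a feasible best response to the other. This completes the proof of Theorem \ref{thm:fixp}.

\end{document}
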